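\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\FF{\mathcal{F}}
\def\II{\mathcal{I}}
\def\PP{\mathcal{P}}
\def\ind{\mathbf{1}}
\def\fix{\mathrm{fix}}
\def\KL{\mathrm{KL}}
\def\qed{\hfill$\Box$\medskip}

\title{Noisy classification with sequential re-measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discriminant analysis with errors in variables when each of $n$ measurements may be spent on a new individual or on one already measured, depending on the data seen so far. Under a margin assumption and a H\"older condition on the Bayes boundary, with no regularity of the densities, we determine the minimax rates up to logarithmic factors. They are polynomial even for Gaussian errors, and the excess risk is polynomially smaller than under any replication design fixed in advance. For uniform or exponential errors, the fast rates of the error-free problem are recovered. In general the exponent has a new form, which reflects the cost of searching for thin layers where the two classes differ strongly. Our classifier adapts to the margin. For regular centred errors it needs only a bound on their variance.
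\end{abstract}

\section{Introduction}

Consider two populations, whose members have independent features $X_1^{(1)},X_2^{(1)},\dots$ with density $f$ and $X_1^{(2)},X_2^{(2)},\dots$ with density $g$ on $K=[0,1]^d$. The features are hidden. The $k$-th measurement of the $i$-th member of class $y$ returns
\begin{equation}
Z_{ik}^{(y)}=X_i^{(y)}+\epsilon_{ik}^{(y)},
\label{eq:obs}
\end{equation}
where the errors are i.i.d.\ with density $\eta$ and independent of the features. We can pay for $n$ measurements. From them we must learn to classify an error-free observation, that is, to estimate the Bayes set $G_K^\star=\{x\in K: f(x)\ge g(x)\}$.

Without errors, the reference result is due to Mammen and Tsybakov \cite{MT}. Let the margin exponent be $\alpha$, let the boundary of $G^\star_K$ have H\"older regularity $\gamma>d-1$, and put
$$\rho=(d-1)/\gamma .$$
The minimax excess risk is then of order $n^{-(\alpha+1)/(2+\alpha(1+\rho))}$, which is faster than $n^{-1/2}$ for $\alpha>0$.

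Errors in variables were brought into this theory by Loustau and Marteau, for smooth densities in \cite{LM15} and for smooth boundaries in \cite{LM13}. In both papers every individual is measured once. The lower and upper bounds of \cite{LM13} do not match, but both deteriorate quickly with the smoothness of $\eta$, and they leave little room for fast rates. The conclusion of \cite{LM13} proposes the model \eqref{eq:obs} as a way to deal with an unknown $\eta$.

Replicates have mostly been studied in estimation problems. With a bounded number of them, the rates of density deconvolution are no better than with single measurements \cite{DHM}. With a growing number, Gaussian errors can allow polynomial rates \cite{DM}. The division of a budget between individuals and replicates is studied in \cite{Rep} for a distribution of means and in \cite{Opo} for policy learning. Repeated noisy copies are used for online learning with analytic losses in \cite{CSS}, and \cite{Mir} allocates measurements adaptively to the entries of a kernel matrix. In classification it is natural to re-measure only borderline individuals, as is done in medical screening \cite{Man}. To our knowledge, the minimax rates available to such strategies were not known.

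This paper finds them. The errors enter only through the exponent $\kappa\in[1,2]$ for which the squared Hellinger distance between $\eta$ and its translate by $v$ is of order $|v|^\kappa$. We have $\kappa=2$ for Gaussian or Laplace errors, and $\kappa=1$ for uniform or exponential errors. Up to logarithmic factors, the minimax excess risk over all sequential procedures is
\begin{equation}
\psi_n=\begin{cases}
n^{-\frac{\alpha+2/(1+\kappa)}{2+\alpha(\kappa+\rho)}} & \text{if }\rho\le 1,\\[1mm]
n^{-\frac{1}{\kappa+\rho}} & \text{if }\rho\ge 1.
\end{cases}
\label{eq:psi}
\end{equation}
The best design fixed in advance gives $n^{-1/(1+\kappa+\rho)}$, whatever the margin. For $\kappa=1$ and $\rho<1$, \eqref{eq:psi} is the rate of \cite{MT}. We also obtain the minimax rates for the volume of the symmetric difference.

Several of our tools come from elsewhere. Refining a noisy value only while it is close to a threshold is an idea from nested simulation \cite{BDM,GH}. Working in bands that shrink around the current boundary is classical in active learning \cite{BBZ,CN}. There, as in the Berkson model of \cite{RPSW}, the learner chooses where to query, whereas here the individuals arrive at random. The new difficulty is that the margin assumption bounds $|f-g|$ only from below. A region where the classes look alike may hide a thin layer where they differ strongly, and this layer may carry most of the excess risk. The exponent in \eqref{eq:psi} comes from the cost of finding it.

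Section \ref{s:model} gives the model, the assumptions and the classifier. The lower bounds are in Section \ref{s:lower} and the upper bounds in Section \ref{s:upper}, followed by a discussion in Section \ref{s:conc}. Section \ref{s:prelim} proves two basic lemmas, Section \ref{s:proofs} proves the main results, and Section \ref{s:app} collects standard facts.

\section{A sequential classifier}
\label{s:model}

\subsection{Model}

A \emph{procedure with budget $n$} makes at most $n$ steps. At each step it selects an individual $(y,i)$ and reads the next measurement \eqref{eq:obs} of that individual. The selection may depend on all earlier readings and on auxiliary randomness. At the end the procedure returns a set $\hat G\subset K$. It is called \emph{fixed} if the selections do not depend on the readings. A fixed procedure may give different numbers of replicates to different individuals. The sampling scheme of \cite{LM13} is the fixed one that never selects an individual twice.

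Let $Q$ be the Lebesgue measure and $h=f-g$. As in \cite{MT,LM13}, the losses are
$$d_{f,g}(G,G_K^\star)=\int_{G\Delta G_K^\star}|h|\,dQ,\qquad d_\Delta(G,G_K^\star)=Q(G\Delta G_K^\star).$$
The first is twice the excess risk of $G$.

Throughout, $d\ge2$ and $x=(x',x_d)\in\R^{d-1}\times\R$. Distances are taken in the maximum norm $|\cdot|$, and $T^u$ is the set of points within distance $u$ of a set $T$. The constants $c,C>0$ may change from line to line. They depend only on $d$ and on the constants in the assumptions, as do those implied by $\approx$.

\subsection{Assumptions}

\noindent\textbf{Margin Assumption.} For $0<t<t_0$, the measure $Q\{x\in K:|h(x)|\le t\}$ is at most $c_2t^\alpha$ if $0<\alpha<\infty$, and is zero if $\alpha=\infty$. The value $\alpha=0$ means that nothing is assumed.

\medskip
\noindent\textbf{Regularity Assumption.} $G_K^\star=\{x\in K:x_d\le b^\star(x')\}$ for some $b^\star\in\Sigma(\gamma,L)$, with $\gamma\ge1$. Here $\Sigma(\gamma,L)$ is the class of functions $b:[0,1]^{d-1}\to[0,1]$ that satisfy $|b(z')-p_{b,x'}(z')|\le L|z'-x'|^\gamma$, where $p_{b,x'}$ is the Taylor polynomial at $x'$ whose order is the largest integer below $\gamma$.

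\medskip
We write $\FF(\alpha,\gamma)$ for the set of pairs $(f,g)$ of densities supported in $K$ and bounded by $c_1$ that satisfy both assumptions. This is the class of \cite{LM13}, except that we allow no mass outside $K$.

\medskip
\noindent\textbf{Noise Assumption.} Let $H^2(v)=\int(\sqrt{\eta(z)}-\sqrt{\eta(z-v)})^2dz$. There are $\kappa\in[1,2]$ and $c_3,c_4>0$ such that
$$c_3|v|^\kappa\le H^2(v)\le c_4|v|^\kappa\qquad\text{for }|v|\le1 .$$

This is the usual condition for estimating a location parameter \cite{IH}. It holds with $\kappa=2$ whenever $\eta$ has finite Fisher information, for example for Gaussian, Laplace and Cauchy errors. It holds with $\kappa=1$ for errors that are uniform on a convex body. It also holds for independent Gamma coordinates of shape $\kappa\in[1,2)$. No condition is placed on the Fourier transform of $\eta$.

\subsection{The classifier}
\label{s:alg}

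Let $n$ be large and set $N=\lfloor c_\star n/\log^6n\rfloor$, where $c_\star$ is a small constant. A \emph{scale} is a number $2^{-j}$, $j\ge0$, that is at least $N^{-1/(\kappa+\rho)}$. The smallest scale is denoted by $s_0$. Put
$$\tau_s=(Ns^{\kappa+\rho})^{-1/2},$$
so that $\tau_s\le1$ at every scale.

\medskip
\noindent\emph{Cells and candidates.} For each scale $s$, Lemma \ref{l:dict} gives a partition $\II_s$ of $[0,1]^{d-1}$ into cubes of side $\approx s^{1/\gamma}$, called cells. Their area is $\approx s^\rho$, and the partitions are nested. A cell is always considered together with its scale. Each $I\in\II_s$ carries a set $\PP_I$ of at most $Cs^{-C}$ polynomials of degree less than $\gamma$, called candidates. They take values in $[-s,1+s]$ on $I$, and one of them, $p_I^\star$, satisfies $|p^\star_I-b^\star|\le s$ on $I$. All candidates and all members of $\Sigma(\gamma,L)$ are $L_0$-Lipschitz for some constant $L_0$. We set $A=2L_0+3$.

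\medskip
\noindent\emph{Locating an individual.} For each scale $u$, Lemma \ref{l:loc} gives an estimator $\hat X(u)$ of the feature $X$ of an individual. It uses the first $k(u)$ measurements of that individual, and
\begin{equation}
k(u)=\lceil Cu^{-\kappa}\log N\rceil,\qquad \P(|\hat X(u)-X|>u\mid X)\le N^{-3}.
\label{eq:loc}
\end{equation}

\medskip
\noindent\emph{Probes.} The procedure has one stage for each scale $s=1,1/2,\dots,s_0$. Stage $s$ receives a boundary $b_{2s}$, starting from $b_2\equiv1/2$, and works in the band
$$S=\{x\in K:|x_d-b_{2s}(x')|\le25As\}.$$
For each pair of scales $\delta\le s$ we reserve a separate list of individuals from each class, called the pool $(s,\delta)$.

Let $J\in\II_\delta$ be contained in $I\in\II_s$, and let $S_J=\{x\in S:x'\in J\}$. For $p\in\PP_I$, $q\in\PP_J$ and $\sigma=\pm1$, define
\begin{equation}
T_J(p,q,\sigma)=\{x\in S_J:\ \sigma(x_d-p(x'))>As,\ \ A\delta<\sigma(q(x')-x_d)\le3A\delta\}.
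\label{eq:T}
\end{equation}
The bound by $3A\delta$ is omitted when $\delta=s$. This set is a layer along the graph of $q$ on which $p$ and $q$ predict opposite classes.

To \emph{probe $J$ with threshold $t\in[\tau_\delta,1]$}, take the first $\nu=\lceil t^{-2}\delta^{-1-\rho}\log N\rceil$ individuals of each class in the pool $(s,\delta)$. For each set $T$ of the form \eqref{eq:T}, compute
$$\hat h(T)=\frac1\nu\sum_{i=1}^\nu\Big[\ind\{\hat X_i^{(1)}(\delta)\in T^\delta\}-\ind\{\hat X_i^{(2)}(\delta)\in T^\delta\}\Big].$$
Discard $p\in\PP_I$ if $\sigma\hat h(T_J(p,q,\sigma))>C_0t\delta^{1+\rho}$ for some $q$ and $\sigma$. Here $C_0$ is a large constant, and $q$ always ranges over all of $\PP_J$.

The probe does not locate every individual to precision $\delta$. It computes $\hat X(u)$ for $u=1,1/2,\dots,\delta$ in turn, and drops the individual as soon as $\hat X(u)\notin S_J^{3u}$. A dropped individual contributes zero to $\hat h(T)$. Measurements are stored and reused by all probes of the same pool.

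\medskip
\noindent\emph{Stage $s$} has three steps.
\begin{enumerate}
\item \emph{Scan.} Probe every $I\in\II_s$ with threshold $\tau_s$. Call $I$ \emph{settled} if its parent in $\II_{2s}$ is settled (or $s=1$) and any two remaining candidates differ by at most $10As$ on $I$. Otherwise call $I$ \emph{open}. Let $\pi_s$ be the total area of the open cells, and put
$$\xi_s=\max\Big\{s_0,\ \big(\pi_ss^{1-\rho}/N\big)^{\frac1{1+\kappa}}\Big\}.$$
\item \emph{Search.} For every scale $\delta$ with $\xi_s\le\delta<s$, and every $J\in\II_\delta$ contained in an open cell, draw an independent variable $U_J$, uniform on $[0,1]$. Put
\begin{equation}
t_J=\max\Big\{\tau_\delta,\ \frac{\xi_s}{\delta},\ \frac{U_J}{\lambda_\delta}\Big\},\qquad \lambda_\delta=\frac{\delta^{1+\rho}}{\xi_ss^\rho}.
\label{eq:tJ}
\end{equation}
If $t_J\le1$, probe $J$ with threshold $t_J$.
\item \emph{Update.} In each $I\in\II_s$ choose a remaining candidate $p_I$. For $x'\in I$, let $b_s(x')$ be the point of $[b_{2s}(x')-11As,\,b_{2s}(x')+11As]$ that is closest to $p_I(x')$.
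\end{enumerate}
The classifier is
$$\hat G_n=\{x\in K:x_d\le b_{s_0}(x')\}.$$
If the budget runs out, or if a cell loses all its candidates, we stop and return $K$.

The random thresholds \eqref{eq:tJ} follow the principle of priority sampling \cite{DLT}. Many cells are probed with few individuals, and a few are probed with many. As a result, the chance of refuting a candidate depends on the total mass of its mistakes, and not on how this mass is spread.

\section{Lower bounds}
\label{s:lower}

Recall $\psi_n$ from \eqref{eq:psi}, and define
$$r_n=n^{-\frac{\alpha}{2+\alpha(\kappa+\rho)}},\qquad \psi_n^\fix=n^{-\frac1{1+\kappa+\rho}},\qquad r_n^\fix=n^{-\frac{\alpha}{2+\alpha(1+\kappa+\rho)}}.$$
For $\alpha=\infty$ the exponents are understood as limits. We always have $r_n\ge n^{-1/(\kappa+\rho)}$, and a direct computation gives
\begin{equation}
\psi_n=\max\Big\{\big(r_n^{1-\rho}/n\big)^{\frac1{1+\kappa}},\ n^{-\frac1{\kappa+\rho}}\Big\}.
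\label{eq:psi2}
\end{equation}

\begin{thm}
\label{t:lower}
Let $\alpha\in[0,\infty]$, $\gamma\ge1$, $c_1\ge2$ and $t_0\le1/32$. Let $\eta$ be known and satisfy the Noise Assumption. Every procedure with budget $n$ satisfies
$$\sup_{(f,g)\in\FF(\alpha,\gamma)}\E\,d_{f,g}(\hat G,G_K^\star)\ge c\,\psi_n,\qquad \sup_{(f,g)\in\FF(\alpha,\gamma)}\E\,d_\Delta(\hat G,G_K^\star)\ge c\,r_n .$$
For a fixed procedure, the same bounds hold with $\psi_n^\fix$ and $r_n^\fix$ in place of $\psi_n$ and $r_n$.
\end{thm}

\textsc{Remark 1.} The rate $r_n$ is that of \cite{MT} with $1+\rho$ replaced by $\kappa+\rho$. The same substitution in the excess risk would give the exponent $(\alpha+1)/(2+\alpha(\kappa+\rho))$, and the subclass $\FF(\infty,\gamma)$ gives $1/(\kappa+\rho)$. When $\kappa>1$, $\rho<1$ and $\alpha<\infty$, the true exponent is strictly smaller than both.

\medskip
\textsc{Remark 2.} The least favourable pairs have two scales. In a band of width $r\approx r_n$, the contrast $|h|\approx r^{1/\alpha}$ is too weak to reveal the boundary. Within distance $w\ll r$ of the boundary it is of order one. The band consists of about $r^{-\rho}$ independent pieces. In each piece the thin layer has $r/w$ possible positions, and inspecting one position costs $w^{-\kappa}$ measurements. Solving $r^{-\rho}(r/w)w^{-\kappa}=n$ for $w$ gives the first term of \eqref{eq:psi2}.

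\section{Upper bounds}
\label{s:upper}

\subsection{A preliminary result}

The first bound requires no margin assumption, and its right-hand side is observed.

\begin{thm}
\label{t:data}
Let $(f,g)\in\FF(0,\gamma)$ and assume \eqref{eq:loc}. With probability at least $1-C/N$, the procedure of Section \ref{s:alg} completes all its stages within the budget $n$, and
$$d_{f,g}(\hat G_n,G_K^\star)\le C\log^2N\max_{\delta\le s}\,(\xi_s+\pi_s\delta\tau_\delta),\qquad d_\Delta(\hat G_n,G_K^\star)\le C\Big(s_0+\sum_ss\pi_s\Big),$$
where $\delta$ and $s$ run over the scales.
\end{thm}

\subsection{Control of the open cells and rates of convergence}

The margin assumption is used only to bound the area of the open cells.

\begin{prop}
\label{p:open}
If $(f,g)\in\FF(\alpha,\gamma)$, then on the event of Theorem \ref{t:data} we have $\pi_s\le Cr_N/s$ for every scale $s$.
\end{prop}

Together these two results match Theorem \ref{t:lower}.

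\begin{thm}
\label{t:upper}
Let $\gamma\ge1$ and let the Noise Assumption hold. For every $\alpha\in[0,\infty]$ and all large $n$,
$$\sup_{(f,g)\in\FF(\alpha,\gamma)}\E\,d_{f,g}(\hat G_n,G_K^\star)\le C\psi_n\log^8n,\qquad \sup_{(f,g)\in\FF(\alpha,\gamma)}\E\,d_\Delta(\hat G_n,G_K^\star)\le Cr_n\log^8n .$$
There is also a fixed procedure for which these bounds hold with $\psi_n^\fix$ and $r_n^\fix$. Neither procedure depends on $\alpha$, $c_2$ or $t_0$.
\end{thm}

\textsc{Remark 3.} The proof uses the errors only through \eqref{eq:loc}. By Lemma \ref{l:loc}, the upper bounds therefore hold with $\kappa=2$ for every \emph{unknown} centred error law with a known bound on its variance. If this law has finite Fisher information, Theorem \ref{t:lower} shows that knowing it would not improve the exponents.

\medskip
\textsc{Remark 4.} The procedure does not minimize over a net of $\Sigma(\gamma,L)$. It evaluates polynomially many statistics $\hat h(T)$, and its measurements can be grouped into $O(\log^2n)$ batches.

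\section{Conclusion}
\label{s:conc}

\begin{description}
\item[Comparison with \cite{MT}] Let $\gamma>d-1$. The error-free exponent is attained if and only if $\kappa=1$. For finite $\alpha$, the exponent of $\psi_n$ exceeds $1/2$ if and only if
$$\alpha(2-\kappa-\rho)>2\,\frac{\kappa-1}{\kappa+1}.$$
Fast rates are thus impossible for errors with finite Fisher information. For fixed procedures they are impossible for every $\kappa\in[1,2]$.

\item[Comparison with \cite{LM13}] The table lists the exponents of the excess risk for $d=2$, $\gamma=2$, $\alpha=1$ and errors with independent coordinates. The error-free exponent is $4/7$.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & \multicolumn{2}{c}{one measurement each \cite{LM13}} & best fixed & sequential\\
errors & upper bound & lower bound & design & design\\
\hline
exponential & $4/23$ & $4/13$ & $2/5$ & $4/7$\\
Laplace & $4/39$ & $4/19$ & $2/7$ & $10/27$\\
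Gaussian & \multicolumn{2}{c}{not covered} & $2/7$ & $10/27$\\
\hline
\end{tabular}
\end{center}

\item[Role of the margin] The margin improves the exponent of the excess risk only for sequential procedures, and only when $\gamma>d-1$. Sequential measurement helps even without a margin. For $\alpha=0$ it raises the exponent from $1/(1+\kappa+\rho)$ to $1/(\kappa+\max(1,\rho))$.

\item[What is left open] We have not determined the logarithmic factors. The classifier uses $\gamma$, $L$ and $c_1$, and we do not treat adaptation to them or the case $\gamma<1$. Our theorems optimize over the design, so they make no claim about the exact rate when each individual must be measured once.
\end{description}

\section{Preliminaries to the proofs}
\label{s:prelim}

\subsection{The information in one measurement}

Suppose that each member of the first class is generated as follows. A pair $V_i=(x_i,v_i)$ is drawn from a fixed law. Then $X_i^{(1)}=x_i$ with probability $(1+a(V_i))/2$, and $X_i^{(1)}=x_i+v_i$ otherwise. The function $a$, with values in $[0,1/2]$, is called the tilt. Fix $g$ and a procedure. Let $P_a$ be the joint law of the $V_i$, the auxiliary randomness and the readings. Let $n_i$ be the number of measurements made on $X_i^{(1)}$.

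The next lemma is a form of the divergence decomposition used for bandits \cite{ACFS}. Its point is that the bound per measurement is quadratic in the tilt, however often the individual has already been measured.

\begin{lemma}
\label{l:info}
Let $a,a'$ be tilts such that $a(V)=0$ whenever $a(V)\ne a'(V)$. Then
$$\KL(P_a,P_{a'})\le3\,\E_a\sum_in_i\,(a'-a)^2(V_i)\,H^2(v_i).$$
\end{lemma}

\noindent\textsc{Proof.} Condition on all the $V_i$ and on the auxiliary randomness, whose law does not depend on the tilt. Each selection is then a function of the earlier readings. Hence, given the past, the features are independent, and the posterior law of each is obtained from its own measurements.

Suppose that the next selection is member $i$ of the first class. Put $\eta_0=\eta(\cdot-x_i)$ and $\eta_1=\eta(\cdot-x_i-v_i)$. The reading has density $p\eta_0+(1-p)\eta_1$ under $P_a$ and $p'\eta_0+(1-p')\eta_1$ under $P_{a'}$, where $p$ and $p'$ are the posterior probabilities of $x_i$. The two densities coincide if $a(V_i)=a'(V_i)$ or if $p\in\{0,1\}$.

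Otherwise, write $a'$ for $a'(V_i)$. The posterior odds have the same ratio as the prior odds, namely $\omega=(1+a')/(1-a')$. So $p'=\omega p/(1+(\omega-1)p)$, and
$$\frac{(p-p')^2}{p'(1-p')}=\frac{(\omega-1)^2}{\omega}\,p(1-p)\le\frac{a'^2}{1-a'^2}\le\frac43a'^2 .$$
The Kullback divergence of the two densities is at most their $\chi^2$ divergence, which is
$$(p-p')^2\int\frac{(\eta_0-\eta_1)^2}{p'\eta_0+(1-p')\eta_1}\le\frac{(p-p')^2}{p'(1-p')}\int\frac{(\eta_0-\eta_1)^2}{\eta_0+\eta_1}\le\frac83a'^2H^2(v_i).$$
Readings from the second class contribute nothing. The chain rule over the steps gives the result. \qed

\subsection{What a probe achieves}

Since $t\ge\tau_\delta$, a probe in the pool $(s,\delta)$ involves only the first
\begin{equation}
\bar\nu_\delta=\lceil\tau_\delta^{-2}\delta^{-1-\rho}\log N\rceil\le2N\delta^{\kappa-1}\log N
\label{eq:numax}
\end{equation}
individuals of each class. So at most $CN\log^3N$ individuals can ever be used. By \eqref{eq:loc}, with probability at least $1-C/N$ they all satisfy $|\hat X(u)-X|\le u$ at every scale $u$.

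It therefore suffices to analyse the \emph{ideal procedure}, in which $\hat X(u)$ is replaced by $X$ whenever this inequality fails and the budget is not enforced. We bound its cost in Section \ref{s:cost}. In the ideal procedure, an individual dropped at level $u\ge\delta$ has $X\notin S_J^{2u}$, and hence $\hat X(\delta)\notin S_J^\delta$. Dropping it does not change any $\hat h(T)$.

By induction, $b_s$ is $L_0$-Lipschitz on each cell of $\II_s$, because it is the median of three such functions. The update rule also gives
\begin{equation}
|b_{s'}-b_{2u}|\le22Au\qquad\text{whenever }s'\le2u .
\label{eq:drift}
\end{equation}

At stage $s$, let $J\in\II_\delta$ be contained in $I\in\II_s$ and let $p\in\PP_I$. We measure the evidence against $p$ over $J$ by
$$\mu_J(p)=\frac1{2C_0\delta^{1+\rho}}\max_{\sigma=\pm1}\int_{T_J(p,p_J^\star,\sigma)}|h|\,dQ .$$

\begin{lemma}
\label{l:probe}
If $C_0$ is large enough, then $\mu_J(p)\le1$ always, and the following holds for the ideal procedure with probability at least $1-1/N$.
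\begin{itemize}
\item[(i)] No candidate $p_I^\star$ is ever discarded.
\item[(ii)] Every probe of a cell $J$ with threshold $t$ discards all $p$ such that $\mu_J(p)>t$.
\end{itemize}
\end{lemma}

\noindent\textsc{Proof.} A set $T=T_J(p,q,\sigma)$ lies within vertical distance $C\delta$ of a Lipschitz graph over $J$. This is the graph of $q$ if $\delta<s$, and that of $b_{2s}$ if $\delta=s$. Since $\gamma\ge1$, the side of $J$ is at least $c\delta$. Hence $Q(T^{2\delta})\le C\delta^{1+\rho}$, and $\mu_J(p)\le1$ for large $C_0$.

The band and the thresholds are independent of the pool with which they are used. Conditionally on them, $\hat h(T)$ is a mean of $\nu$ i.i.d.\ variables bounded by $1$, with expectation $\int h\phi_T\,dQ$, where
$$\phi_T(x)=\P(\hat X(\delta)\in T^\delta\mid X=x),\qquad \ind_T\le\phi_T\le\ind_{T^{2\delta}}\ \text{ on }K.$$
Their variance is at most $C\delta^{1+\rho}$. As $t\le1$, Bernstein's inequality gives
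$$\P\Big(\Big|\hat h(T)-\int h\phi_T\,dQ\Big|>C_0t\delta^{1+\rho}\Big)\le2N^{-cC_0}$$
for $C_0\ge1$. There are at most $N^C$ tests. So for large $C_0$, with probability at least $1-1/N$, none of these deviations occurs.

Suppose $p=p_I^\star$. Every $z\in T^{2\delta}\cap K$ satisfies $\sigma(z_d-b^\star(z'))\ge(A-1)s-2(1+L_0)\delta\ge0$. Thus $\sigma h\le0$ almost everywhere on $T^{2\delta}$, and $\sigma\int h\phi_T\,dQ\le0$. This proves (i).

Suppose $q=p_J^\star$. In the same way $\sigma(b^\star(z')-z_d)\ge0$ on $T^{2\delta}\cap K$. Thus $\sigma h\ge0$ almost everywhere on $T^{2\delta}$, and $\sigma\int h\phi_T\,dQ\ge\int_T|h|\,dQ$. This proves (ii). \qed

\section{Proofs}
\label{s:proofs}

\subsection{Proof of Theorem \ref{t:lower}}

\subsubsection{Construction of the hypotheses}

The construction depends on a small width $r\le1/4$, a contrast $\tau\in(0,1/2]$ and an integer $m\ge2$. Put $w=r/(m+1)$. In this proof $y$ denotes $x_d-1/2$, and $\mathbf e=(0,\dots,0,1)$.

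Divide $[0,1]^{d-1}$ into $M\approx r^{-\rho}$ equal cubes $I_1,\dots,I_M$ of side between $C_1r^{1/\gamma}$ and $2C_1r^{1/\gamma}$. Let $I_j'$ be the cube concentric with $I_j$ and of half its side. Let $\varphi_j$ be rescaled copies of one smooth function, with $0\le\varphi_j\le1$, supported in the interior of $I_j$ and equal to $1$ on $I_j'$. For $\theta\in\{0,\dots,m\}^M$ define
$$b_\theta=\frac12+w\sum_{j=1}^M\theta_j\varphi_j,\qquad \Lambda_\theta=\{x\in K:1/2<x_d\le b_\theta(x')\}.$$
The bumps have disjoint supports and height at most $r$. So $b_\theta\in\Sigma(\gamma,L)$ if $C_1$ is large. Define the thin layers
$$D_{j,l}=\{x:x'\in I_j',\ (l-1)w<y\le lw\},\qquad 1\le l\le m+1 .$$

Take $g=\ind_K$. Let $f_0=1+h_0$ on $K$, where $h_0=-\tau/16$ for $0<y\le r$ and $h_0=-1/4$ for $y>r$. For $y\le0$, $h_0$ is the constant that makes $\int_Kh_0\,dQ=0$. This constant lies in $[1/8,1/4]$. The hypotheses are
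$$f_\theta=f_0+\frac\tau8\big(\ind_{\Lambda_\theta}-\ind_{\Lambda_\theta+r\mathbf e}\big)+\frac1{16}\sum_{j:\theta_j\ge1}\big(\ind_{D_{j,\theta_j}}-\ind_{D_{j,\theta_j+1}}\big).$$

\subsubsection{Verification of the assumptions}

Each $f_\theta$ is a density on $K$ bounded by $2$. The difference $f_\theta-g$ is at least $\tau/16$ on and below the graph of $b_\theta$, and at most $-\tau/16$ above it. Outside the band $\{0<y\le r\}$ its modulus is at least $1/8$. Since $t_0\le1/32$, we get $(f_\theta,g)\in\FF(\alpha,\gamma)$ provided that
\begin{equation}
\tau=1/2,\qquad\text{or}\qquad\alpha=0,\qquad\text{or}\qquad0<\alpha<\infty\ \text{ and }\ r\le c_2(\tau/16)^\alpha .
\label{eq:member}
\end{equation}

Next we write $f_\theta$ in the form required by Lemma \ref{l:info}. The law of $V=(x,v)$ has three parts, none of which depends on $\theta$.
\begin{itemize}
\item $v=r\mathbf e$, and $x$ has density $1/4$ on $\{0<y\le r\}$. The tilt is $a_\theta=\tau\ind\{x\in\Lambda_\theta\}$.
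\item $v=w\mathbf e$, and $x$ has density $1/4$ on $\{0<y\le mw\}$. The tilt is $a_\theta=1/2$ if $x\in D_{j,\theta_j}$ for some $j$ with $\theta_j\ge1$, and $a_\theta=0$ otherwise.
\item $v=0$ and $a_\theta=0$. The density of $x$ is chosen so that $X$ has density $f_0$ when the tilt vanishes everywhere.
\end{itemize}
The last choice is possible because, without tilt, the first two parts contribute at most $3/8$ to the density of $X$, while $f_0\ge3/4$. With the tilt $a_\theta$, the density of $X$ is $f_\theta$. We write $P_\theta$ for $P_{a_\theta}$.

\subsubsection{Bounding the Bayes risk}

Let the $\theta_j$ be independent, equal to $0$ with probability $1/2$ and to each $l\in\{1,\dots,m\}$ with probability $1/(2m)$. Expectation over $\theta$ is denoted by $\mathbf E$. Let $\theta^{j,l}$ be $\theta$ with its $j$-th coordinate set to $l$.

Let $W_j$ count the measurements made on members of the first class with $v\ne0$ and $x'\in I_j$. Let $W_{j,l}$ count those with $v=w\mathbf e$ and $x\in D_{j,l}$. Then $\sum_lW_{j,l}\le W_j$. Moreover $\E_\theta\sum_jW_j\le\bar n$, where $\bar n=n$ in general. For a fixed procedure we may take $\bar n=nr$, because the selections are independent of the $V_i$ and $\P(v\ne0)\le r$.

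Lemma \ref{l:info} and the Noise Assumption give
$$\KL(P_{\theta^{j,0}},P_{\theta^{j,l}})\le C\,\E_{\theta^{j,0}}\big[\tau^2r^\kappa W_j+w^\kappa W_{j,l}\big].$$
Since $\theta_j=0$ has prior probability $1/2$, we have $\mathbf E\,\E_{\theta^{j,0}}W_j\le2\,\mathbf E\,\E_\theta W_j$. Averaging, and using $w\le r/m$ and $M\approx r^{-\rho}$, we obtain
$$\frac1{Mm}\sum_{j=1}^M\sum_{l=1}^m\mathbf E\,\KL(P_{\theta^{j,0}},P_{\theta^{j,l}})\le C\bar n\,r^{\kappa+\rho}\big(\tau^2+m^{-1-\kappa}\big).$$
Let $\Delta_{j,l}$ be the prior mean of the total variation distance between $P_{\theta^{j,0}}$ and $P_{\theta^{j,l}}$. By the inequalities of Pinsker and Jensen, there is $c_0>0$ such that the average of the $\Delta_{j,l}$ is at most $1/8$ whenever
\begin{equation}
\bar n\,r^{\kappa+\rho}\big(\tau^2+m^{-1-\kappa}\big)\le c_0 .
\label{eq:cond}
\end{equation}
Assume \eqref{eq:member} and \eqref{eq:cond}.

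\emph{The loss $d_{f,g}$.} All the $D_{j,l}$ have the same volume $\upsilon=2^{1-d}w/M$. Put
$$Y_{j,l}=\frac{Q(D_{j,l}\setminus\hat G)+Q(D_{j,l+1}\cap\hat G)}{2\upsilon}\in[0,1].$$
When $\theta_j=l\ge1$, the loss incurred over $I_j$ is at least $\upsilon Y_{j,l}/8$. Each of the layers $D_{j,2},\dots,D_{j,m}$ appears in $\sum_{l=1}^mY_{j,l}$ once with $\hat G$ and once with its complement. So for every set $\hat G$,
$$\frac1m\sum_{l=1}^mY_{j,l}\ge\frac{m-1}{2m}\ge\frac14 .$$
The Bayes risk is therefore at least
\begin{equation}
\frac{\upsilon}{16m}\sum_{j,l}\mathbf E\,\E_{\theta^{j,l}}Y_{j,l}\ \ge\ \frac{\upsilon}{16m}\sum_{j,l}\big(\mathbf E\,\E_{\theta^{j,0}}Y_{j,l}-\Delta_{j,l}\big)\ \ge\ \frac{M\upsilon}{128}\ \ge\ c\,\frac rm .
\label{eq:lb1}
\end{equation}

\emph{The loss $d_\Delta$.} The set $D_j=\{x:x'\in I_j',\ 0<y\le r/3\}$ is disjoint from the Bayes set when $\theta_j=0$, and contained in it when $\theta_j\ge m/2$. With $Y_j=Q(D_j\cap\hat G)/Q(D_j)$, the Bayes risk is at least
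\begin{equation}
\frac{Q(D_1)}{2m}\sum_j\sum_{l\ge m/2}\mathbf E\big[\E_{\theta^{j,0}}Y_j+\E_{\theta^{j,l}}(1-Y_j)\big]\ \ge\ \frac{MQ(D_1)}2\Big(\frac12-\frac18\Big)\ \ge\ c\,r .
\label{eq:lb2}
\end{equation}

\emph{Choice of the parameters.} Let $c'$ be a small constant. Both of the following choices satisfy \eqref{eq:member} and \eqref{eq:cond} with $\bar n=n$.

First take $\tau=1/2$, $m=2$ and $r=c'n^{-1/(\kappa+\rho)}$. Both risks are then at least $cn^{-1/(\kappa+\rho)}$, for every $\alpha$. This settles the case $\alpha=\infty$ and gives the second term of \eqref{eq:psi2}.

Next, for $\alpha<\infty$, take
$$r=c'r_n,\qquad m=1+\big\lceil(nr_n^{\kappa+\rho})^{1/(1+\kappa)}\big\rceil,$$
with $\tau=16(r/c_2)^{1/\alpha}$ if $\alpha>0$ and $\tau=n^{-1/2}/2$ if $\alpha=0$. Here we use that $nr_n^{\kappa+\rho+2/\alpha}=1$ for $\alpha>0$. Then \eqref{eq:lb2} gives $cr_n$. Since $nr_n^{\kappa+\rho}\ge1$, \eqref{eq:lb1} gives $c(r_n^{1-\rho}/n)^{1/(1+\kappa)}$, the first term of \eqref{eq:psi2}.

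For a fixed procedure $\bar n=nr$. We use the first choice with $r=c'\psi_n^\fix$, and the second with $r=c'r_n^\fix$ and $m=n+1$. \qed

\subsection{Proof of Theorem \ref{t:data}}

We work with the ideal procedure, on the event of Lemma \ref{l:probe}. By (i), no cell loses all its candidates.

\subsubsection{Settled cells}

We claim that
\begin{equation}
|b_s-b^\star|\le11As\quad\text{on every settled cell }I\in\II_s .
\label{eq:settled}
\end{equation}
By induction, or trivially if $s=1$, we have $|b_{2s}-b^\star|\le22As$ on $I$. So the intervals of radius $11As$ around $b_{2s}(x')$ and around $b^\star(x')$ intersect. Since $p_I^\star$ survives the scan, $|p_I-b^\star|\le10As+s$, and $p_I(x')$ lies in the second interval. Its projection onto the first interval then lies in both. This proves \eqref{eq:settled}.

Call $I\in\II_s$ \emph{newly open} if it is open and either $s=1$ or its parent is settled. On such a cell, \eqref{eq:settled} and \eqref{eq:drift} give $|b_{s_0}-b^\star|\le44As$. Outside all newly open cells, $|b_{s_0}-b^\star|\le11As_0$. Integrating over $x'$ proves the bound on $d_\Delta$.

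\subsubsection{Mistakes made at one stage}

Let $E_s$ be the set of points that $b_s$ misclassifies by a clear amount:
$$E_s=\{x\in K:\ \sigma(x_d-b_s(x'))>11As\ \text{ and }\ \sigma(b^\star(x')-x_d)\ge0\ \text{ for some }\sigma=\pm1\}.$$
Then $E_2=\emptyset$, and $\hat G_n\Delta G_K^\star\subset E_{s_0}\cup\{|x_d-b_{s_0}(x')|\le11As_0\}$. Hence
\begin{equation}
d_{f,g}(\hat G_n,G_K^\star)\le Cs_0+\sum_s\int_{E_s\setminus E_{2s}}|h|\,dQ .
\label{eq:tele}
\end{equation}

Let $x\in E_s\setminus E_{2s}$, with sign $\sigma$ and $x'\in I\in\II_s$. By \eqref{eq:settled}, the cell $I$ is open. Suppose $\sigma=1$, the other case being symmetric. At the point $x'$,
$$b_{2s}\le b_s+11As<x_d\le b_{2s}+22As .$$
So $x\in S$. Also $b_s<b_{2s}+11As$, and the update rule then forces $p_I\le b_s$. For either sign we conclude that $x\in S$ and $\sigma(x_d-p_I(x'))>As$.

We now sort these points by their depth $z=\sigma(b^\star(x')-x_d)\ge0$. Those with $z\le2(A+1)\xi_s$ fill a volume of at most $C\xi_s$. If $z>(A+1)s$, then $x\in T_I(p_I,p_I^\star,\sigma)$. In the remaining case there is a scale $\delta\in[\xi_s,s)$ with $(A+1)\delta<z\le2(A+1)\delta$. Since $2A+3\le3A$, we then have $x\in T_J(p_I,p_J^\star,\sigma)$, where $x'\in J\in\II_\delta$. Therefore
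\begin{equation}
\int_{E_s\setminus E_{2s}}|h|\,dQ\le C\xi_s+C\sum_{I\text{ open}}\Big[s^{1+\rho}\mu_I(p_I)+\sum_{\xi_s\le\delta<s}\ \sum_{J\in\II_\delta,\,J\subset I}\delta^{1+\rho}\mu_J(p_I)\Big].
\label{eq:stage}
\end{equation}
The candidate $p_I$ survived the scan, so $\mu_I(p_I)\le\tau_s$. The first terms in the brackets thus add up to at most $C\pi_ss\tau_s$.

\subsubsection{Effect of the search}

For $\xi_s\le\delta<s$, call $J\in\II_\delta$ \emph{heavy for $p$} if $\mu_J(p)>\max(\tau_\delta,\xi_s/\delta)$. The open cells contain at most $C\pi_s\delta^{-\rho}$ cells of $\II_\delta$. So for each $\delta$, the cells that are not heavy contribute at most $C(\pi_s\delta\tau_\delta+\xi_s)$ to \eqref{eq:stage}.

For an open cell $I$ and $p\in\PP_I$, let $\Gamma_I(p)$ be the sum of $\delta^{1+\rho}\mu_J(p)$ over all $J\subset I$ that are heavy for $p$, at all the scales $\delta$ of the search. This quantity is determined before the $U_J$ of stage $s$ are drawn.

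If a heavy $J$ has $U_J<\lambda_\delta\mu_J(p)$, then $t_J<\mu_J(p)\le1$. In that case $J$ is probed, and $p$ is discarded by Lemma \ref{l:probe}(ii). The conditional probability that no heavy $J$ satisfies this inequality is
$$\prod_{J\text{ heavy}}\big(1-\lambda_\delta\mu_J(p)\big)_+\le\exp\Big(-\frac{\Gamma_I(p)}{\xi_ss^\rho}\Big).$$
There are at most $N^C$ triples $(s,I,p)$. Hence, outside an event of probability $1/N$, every candidate that survives in an open cell satisfies $\Gamma_I(p)\le C\xi_ss^\rho\log N$. As $\II_s$ has at most $Cs^{-\rho}$ cells, the heavy cells contribute at most $C\xi_s\log N$ to \eqref{eq:stage}.

There are at most $C\log N$ scales, so
$$\int_{E_s\setminus E_{2s}}|h|\,dQ\le C\log N\,\max_{\delta\le s}\,(\xi_s+\pi_s\delta\tau_\delta).$$
With \eqref{eq:tele} and $s_0\le\xi_s$, this is the stated bound on $d_{f,g}$.

\subsubsection{Number of measurements}
\label{s:cost}

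The probabilities in this part are not conditioned on the events above. Fix a pool $(s,\delta)$ and a scale $u\ge\delta$. Let $B$ be the number of individuals of this pool for which $\hat X(u)$ is computed. We show that
\begin{equation}
u^{-\kappa}B\le CN\log^2N\qquad\text{with probability at least }1-2N^{-3}.
\label{eq:cost}
\end{equation}
Let $\bar B$ be the expectation of $B$ given the band and the thresholds. Given these, $B$ is a sum of independent indicators, one for each individual, and $u^{-\kappa}\le N$. By Lemma \ref{l:conc}, it suffices to show that $u^{-\kappa}\bar B\le CN\log^2N$ with probability at least $1-N^{-3}$.

For $u=1$ this follows from \eqref{eq:numax}. For $u<1$, a probe of $J$ computes $\hat X(u)$ only if the individual was kept at level $2u$, and this implies $X\in S_J^{8u}$.

\emph{The case $s\le u<1$.} By \eqref{eq:drift}, the band $S$ lies within vertical distance $Cu$ of the graph of $b_{2u}$. This function is Lipschitz on each cell of $\II_u$, and these cells have side at least $cu$. So $Q(S^{8u})\le Cu$. By \eqref{eq:numax} and $\kappa\ge1$,
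$$u^{-\kappa}\bar B\le C\bar\nu_\delta u^{1-\kappa}\le CN(\delta/u)^{\kappa-1}\log N\le CN\log N .$$

\emph{The case $\delta\le u<s$.} The pool belongs to the search. We may assume that $\delta\ge\xi_s$ and that some cell is open, so that $\pi_s\ge cs^\rho$. By \eqref{eq:tJ}, $t_J^{-2}\le(\delta/\xi_s)^2$. Taking the expectation over $U_J$,
$$\E\,t_J^{-2}\le\int_0^\infty\max\Big(\frac{\xi_s}\delta,\frac v{\lambda_\delta}\Big)^{-2}dv=\frac{2\lambda_\delta\delta}{\xi_s}=2\Big(\frac\delta{\xi_s}\Big)^2\Big(\frac\delta s\Big)^\rho .$$
The sum $\sum_Jt_J^{-2}$ has at most $C\pi_s\delta^{-\rho}$ independent terms. Its mean and each of its terms are at most $C(\delta/\xi_s)^2\pi_ss^{-\rho}$. By Lemma \ref{l:conc}, with probability at least $1-N^{-3}$,
$$\sum_Jt_J^{-2}\le C(\delta/\xi_s)^2\,\pi_ss^{-\rho}\log N .$$
A probe of $J$ involves at most $2t_J^{-2}\delta^{-1-\rho}\log N$ individuals of each class. Since $\gamma\ge1$,
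$$Q(S_J^{8u})\le Cs(\delta^{1/\gamma}+u)^{d-1}\le Csu^\rho .$$
Summing over $J$, we get
$$u^{-\kappa}\bar B\le C\,\Theta\log^2N,\qquad \Theta=\pi_s\,\xi_s^{-2}\,\delta^{1-\rho}\,s\,(u/s)^\rho\,u^{-\kappa}.$$
Recall that $\xi_s\le\delta\le u<s$. If $\rho\le1$, then $\rho\le\kappa$, and the definition of $\xi_s$ gives
$$\Theta\le\pi_ss^{1-\rho}\xi_s^{-2}\delta^{1-\kappa}\le\pi_ss^{1-\rho}\xi_s^{-1-\kappa}\le N .$$
If $\rho>1$, then $s(u/s)^\rho\le u$, and
$$\Theta\le\xi_s^{-2}\delta^{1-\rho}u^{1-\kappa}\le\xi_s^{-\kappa-\rho}\le s_0^{-\kappa-\rho}\le N .$$
This proves \eqref{eq:cost}.

There are at most $C\log^3N$ triples $(s,\delta,u)$, and each $\hat X(u)$ costs at most $Cu^{-\kappa}\log N$ measurements. So with probability at least $1-C/N$ the total cost is at most $CN\log^6N$, where $C$ does not depend on $c_\star$. This is at most $n$ if $c_\star$ is small. If in addition all locations are correct, the actual procedure coincides with the ideal one. \qed

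\subsection{Proof of Proposition \ref{p:open}}

Let $I\in\II_s$ be newly open. Then $|b_{2s}-b^\star|\le22As$ on $I$. Two candidates that survive the scan differ by more than $10As$, so one of them, $p$, satisfies $\sup_I|p_I^\star-p|>5As$.

On a cube, the gradient of a polynomial of bounded degree is at most a constant times its supremum divided by the side of the cube. Hence there is a sign $\sigma$ such that $\sigma(p_I^\star-p)>3As$ on a subset $I'$ of $I$ with area at least $cs^\rho$. Let
$$O_I=\{x:\ x'\in I',\ As<\sigma(p_I^\star(x')-x_d)<2As\}.$$
Its points satisfy $\sigma(x_d-p(x'))>As$. They belong to $K$, because $p$ and $p_I^\star$ take values in $[-s,1+s]$. They belong to $S$, because $2As+s+22As\le25As$. Thus $O_I\subset T_I(p,p_I^\star,\sigma)$, and $Q(O_I)\ge cs^{1+\rho}$. Since $p$ survives the scan, Lemma \ref{l:probe}(ii) gives
$$\int_{O_I}|h|\,dQ\le2C_0\tau_ss^{1+\rho}\le C\tau_sQ(O_I).$$
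By Markov's inequality, $|h|\le2C\tau_s$ on at least half of $O_I$. The sets $O_I$ are disjoint. So the total area $o_s$ of the newly open cells of $\II_s$ satisfies
\begin{equation}
s\,o_s\le C\,Q\{x\in K:|h(x)|\le C\tau_s\}.
\label{eq:os}
\end{equation}

We deduce that $so_s\le Cr_N$. This is trivial if $s\le r_N$, which covers $\alpha=0$. If $0<\alpha<\infty$ and $s>r_N$, the right-hand side of \eqref{eq:os} is at most $C\tau_s^\alpha\le C\tau_{r_N}^\alpha=Cr_N$. If $\alpha=\infty$, it vanishes unless $C\tau_s\ge t_0$, that is, unless $s\le Cr_N$. Finally,
$$\pi_s=\sum_{s'\ge s}o_{s'}\le Cr_N\sum_{s'\ge s}\frac1{s'}\le\frac{Cr_N}s .$$
\qed

\subsection{Proof of Theorem \ref{t:upper}}

Write $r=r_N$ and work on the event of Theorem \ref{t:data}. By Proposition \ref{p:open}, $\pi_s\le C\min(1,r/s)$.

We first bound $\xi_s$. If $\rho\le1$, then $\pi_ss^{1-\rho}\le Cr^{1-\rho}$. If $\rho>1$, then $\pi_ss^{1-\rho}/N\le s_0^{1-\rho}s_0^{\kappa+\rho}$, so $\xi_s=s_0$. In both cases \eqref{eq:psi2} gives $\xi_s\le C\psi_N$.

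Next, for $\delta\le s$ we have $\pi_s\delta\tau_\delta\le C\min(\delta,r)\tau_\delta$. As a function of $\delta$, the right-hand side decreases on $[r,1]$ and is monotone on $[N^{-1/(\kappa+\rho)},r]$. So it is at most $C\max(N^{-1/(\kappa+\rho)},r\tau_r)$. Since $\tau_r\le1$ and $\kappa\ge1$,
$$r\tau_r\le r\,\tau_r^{2/(1+\kappa)}=(r^{1-\rho}/N)^{1/(1+\kappa)}\le\psi_N .$$

Theorem \ref{t:data} now gives $d_{f,g}\le C\psi_N\log^2N$ and $d_\Delta\le Cr_N\log N$. Both losses are bounded by $2$, and $\min(\psi_N,r_N)\ge1/N$. So the same bounds hold in expectation. The exponents of both rates are at most $1$, and replacing $N$ by $n$ costs at most a factor $C\log^6n$. This proves the first assertion.

For the fixed procedure, replace $\kappa+\rho$ by $1+\kappa+\rho$ in the definitions of the scales and of $\tau_s$. Set $\xi_s=s_0$ and $U_J=0$. Now $\bar\nu_\delta\le2N\delta^\kappa\log N$. In every pool $(s,\delta)$, measure the first $\bar\nu_\delta$ individuals of each class $k(\delta)$ times in advance. This takes at most $CN\log^4N\le n$ measurements and supplies everything that the stages require.

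Every cell of the search is now probed, so a surviving candidate has no heavy cell. The error bounds of Theorem \ref{t:data} hold with the same proof, and Proposition \ref{p:open} holds with $r_N^\fix$. Since $1+\kappa+\rho\ge2$, the function $\delta\tau_\delta$ is nonincreasing. Hence $\xi_s+\pi_s\delta\tau_\delta\le2s_0\le4\psi_N^\fix$, and we conclude as before. \qed

\section{Appendix}
\label{s:app}

\begin{lemma}
\label{l:dict}
For $\gamma\ge1$, there exist partitions $\II_s$, sets $\PP_I$ and a constant $L_0$ with the properties listed in Section \ref{s:alg}.
\end{lemma}

\noindent\textsc{Proof.} The Taylor polynomials of any $b\in\Sigma(\gamma,L)$ are bounded by $1+L$ on $[0,1]^{d-1}$. So their coefficients are bounded by a constant $C_2$. Since $\gamma\ge1$, it follows that the members of $\Sigma(\gamma,L)$ are uniformly Lipschitz.

Let $\II_s$ consist of the dyadic cubes of the largest side $\ell\le1$ such that $L\ell^\gamma\le s/2$. Let $\PP_I$ consist of the polynomials of degree less than $\gamma$, with coefficients in $cs\mathbb Z\cap[-C_2-1,C_2+1]$, that take values in $[-s,1+s]$ on $I$. These are uniformly Lipschitz too. For small $c$, rounding the coefficients of the Taylor polynomial of $b^\star$ at the centre of $I$ gives $p_I^\star$. \qed

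\begin{lemma}
\label{l:loc}
Let $N$ be large and $N^{-1/\kappa}\le u\le1$. Under the Noise Assumption there is an estimator $\hat X(u)$ that satisfies \eqref{eq:loc}. If the errors are only known to be centred, with a given bound on their variance, there is one that satisfies \eqref{eq:loc} with $\kappa=2$.
\end{lemma}

\noindent\textsc{Proof.} Let $k=k(u)$, so that $k\le CN\log N$. Let $\hat X(u)$ maximize the likelihood of the $k$ measurements over a grid of $K$ with mesh $N^{-8}$. Given $X=x$, let $x_0$ be the nearest grid point. The laws of the measurements under $x$ and under $x_0$ differ in total variation by at most $(kH^2(x-x_0))^{1/2}\le N^{-3}/2$.

Under $x_0$, apply Markov's inequality to the square root of the likelihood ratio. A grid point $z$ with $|z-x_0|\ge u/2$ has likelihood at least that of $x_0$ with probability at most $(1-H^2(z-x_0)/2)^k\le e^{-cku^\kappa}$. A union bound over the grid proves \eqref{eq:loc}, if the constant in $k(u)$ is large.

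For the second statement, take the coordinatewise median of $C\log N$ means, each based on $Cu^{-2}$ measurements. The inequalities of Chebyshev and Hoeffding give \eqref{eq:loc}. \qed

\begin{lemma}
\label{l:conc}
Let $Y$ be a finite sum of independent variables with values in $[0,\bar y]$. Then
$$\P(Y>2\,\E Y+3\bar y\log N)\le N^{-3}.$$
\end{lemma}

\noindent\textsc{Proof.} Since $e^v\le1+2v$ on $[0,1]$, we have $\E\,e^{Y/\bar y}\le e^{2\E Y/\bar y}$. Apply Markov's inequality. \qed

\end{document}
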